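# ROUTER NOISE CAN COPY A GROKKED RULE FASTER THAN ANY FIXED ROUTE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the route-circuit model of grokking (Anonymous, 2026), splitting a rule equally among $N$ experts divides its learning signal by $N$. We ask whether every copy must be paid for in full, or whether routing alone can make an expert that has grokked teach the others. The answer depends on the fraction $f$ of the target that memorization leaves unexplained. In the limit of small initialization and a small error floor, the first copy costs $1/f$ units of time. Fixed routes and hard routers pay as much again for each further copy. Over all routers, the optimal price of a further copy is $1/f$ when $f\ge1/4$ and exactly $4(f^{-1/2}-1)$ when $f<1/4$. A noisy top-2 router attains this price. We then show that load balancing makes copies unavoidable. With $d$ factors, $K$ experts and $s$ active experts, the optimal generalization time on a regular factorial design has order $1/f+P/\sqrt f$, where $P=K^{1-1/\lceil d/s\rceil}$. The best fixed route needs order $P/f$.

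## 1 INTRODUCTION

A network that groks fits its training set early and finds a reusable solution much later (Power et al., 2022). In a mixture of experts, the length of this wait depends on the router. Anonymous (2026) quantify the dependence in a model where two-factor circuits compete with per-example memory. Weight decay stops memory from absorbing a fraction $f$ of the target, and this residual drives the circuits. A route that pools the examples of a rule gives one expert the whole residual. A route that splits them gives each copy a share.

That analysis uses fixed routes and evaluates each rule through one trained copy. One copy is enough because only the row rules are routed, while the column rules have an always-on circuit. If both pass through the experts, row alignment fails: the expert of row $r$ never sees column $c$ when the cell $(r,c)$ is held out. A sparse, balanced model must therefore learn some rules several times. This raises our question: **once one expert has learned a rule, how quickly can routing produce the next copy?**

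It may seem that the residual is a fixed budget of size $f$ which a router can only divide. This is correct for fixed routes and for hard routers. But memory cannot cancel fluctuations of the residual. If the gate of a trained expert fluctuates, the residual can swing by order $\sqrt f$, and the router can pass the positive swings to untrained experts. Fluctuations also weaken the trained expert, so the gain is limited.

In §2 we determine this limit, including its constant, and construct a router that attains it (Table 1). We then count the copies that load balancing requires and obtain the optimal generalization time up to a factor depending only on the number of task factors.

| Residual fraction $f$ | First copy | Further copy, hard routers | Further copy, all routers |
|---|---|---|---|
| $f\ge 1/4$ | $1/f$ | $1/f$ | $1/f$ |
| $f<1/4$ | $1/f$ | $1/f$ | $4(f^{-1/2}-1)$ |
| $10^{-2}$ | 100 | 100 | 36 |
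| $10^{-4}$ | 10,000 | 10,000 | 396 |

Table 1: **Optimal time per copy** (Theorem 3). The unit is $\log(1/\alpha)/\sigma$, for initialization scale $\alpha$ and signal $\sigma$. First $\alpha$, and then the error floor, tends to zero.

## 2 COPY-TIME ANALYSIS

We keep the circuits, private memory and weight decay of Anonymous (2026). We place every factor's dictionary inside the experts and allow random, time-dependent gates. Theorem 1 bounds the speed of every router, and Proposition 2 extends the bound beyond orthogonal features. Theorem 3 shows that the bound is sharp. Theorem 4 treats load balancing. All proofs are in the appendices.

### 2.1 Model, training, and generalization time

**Definition 1** (Factorial route-circuit model)**.** A *cell* is a vector of labels $c\in[n]^d$. The training cells $\mathcal T$ and held-out cells $\mathcal H$ are disjoint. A *unit* $\omega$ is a training cell together with a replica tag from a finite set. The training set contains every pair of a unit and an operand vector $x\in\mathcal X^d$, where $\mathcal X$ is finite. The target is

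$$y=\sum_{i=1}^d g_{i,c_i}(x_i),\qquad g_{i,r}=\sum_j\beta_{irj}\phi_j,$$

with $\phi_j$ mean-zero and orthonormal on $\mathcal X$. We call $g_{i,r}$ a *rule*.

Each of $K$ experts has the signed features $F=\pm\mathbf 1\{c_i=r\}\phi_j(x_i)$. Each of the $N_{\rm tr}$ training examples has a private scalar $h$, which is zero on held-out examples. With gates $R_k$ and memory mobility $\kappa>0$, the prediction is

$$\widehat y=\sum_{k=1}^K R_k\sum_F u_{kF}v_{kF}F+\sqrt{\kappa N_{\rm tr}}\,h.$$

**Definition 2** (Router)**.** A *router* assigns to each unit and each held-out cell, measurably in time, the law of a gate vector with $R_k\ge0$ and $\sum_kR_k\le1$. Gates are independent of the operands. A router is

- *top-$s$* if at most $s$ gates are nonzero;
- *hard* if $R$ is always a coordinate vector, possibly random and time-dependent;
- *fixed* if $R$ is nonrandom and constant in time.

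Independence from the operands plays the role of exact operand balance in Anonymous (2026). A router may depend on the initialization scale. One that is learned, or that inspects the current weights, traces out such a schedule on every run, so our lower bounds cover it.

**Assumption 1** (Training and initialization)**.** *The parameters $u,v,h$ follow gradient flow on*

$$\tfrac12\mathbb E(\widehat y-y)^2+\tfrac\lambda2\big(\|u\|^2+\|v\|^2+\|h\|^2\big),\qquad\lambda>0,$$

*where the expectation covers a uniform training example and its current gate law. All factors start at $\alpha$, and $h$ starts at zero. The task, $K$, $\kappa$ and $\lambda$ are fixed as $\alpha\downarrow0$.*

Write

$$\ell=\log(1/\alpha),\qquad \Delta=\kappa+\lambda,\qquad f=\lambda/\Delta.$$

The held-out error is $\mathcal E=\mathbb E_*(\widehat y-y)^2/\mathbb E_*y^2$, where $\mathbb E_*$ averages over uniform held-out cells, operands and their gates. The *generalization time* is $T(\delta)=\inf\{t:\mathcal E(t)\le\delta\}$.

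### 2.2 Modes and their growth

**Definition 3** (Mode and signal)**.** A *mode* is a triple $(i,r,j)$ with $\beta_{irj}\ne0$. Its *signal* $\sigma$ is $|\beta_{irj}|$ times the fraction of training examples with $c_i=r$. We assume this fraction is positive.

Modes evolve separately (Lemma 5). Measure each mode in units of $\beta_{irj}$. Expert $k$ then has coefficient $w_k=z_k^+-z_k^-$, where $z_k^\pm$ are its two factor products, and $w_k=1$ is a perfect copy. With memory $m_\omega$, routed output $U=\sum_kR_kw_k$ and residual $e=1-U-m_\omega$,

$$\dot z_k^\pm=2z_k^\pm\big(\pm\sigma\,\mathbb E[R_ke]-\lambda\big),\qquad \dot m_\omega=\kappa\,\mathbb E[e\mid\omega]-\lambda m_\omega. \tag{1}$$

Here $\mathbb E$ averages over the units containing the rule and over their gates.

**What memory cannot absorb.** Freeze $w$ and the gate laws, let memory equilibrate, and put $\bar U=\mathbb E[U\mid\omega]$. Then

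$$e=f(1-\bar U)-(U-\bar U),\qquad \mathbb E[R_ke]=f\,\mathbb E[R_k(1-\bar U)]-\mathbb E\operatorname{Cov}(R_k,U\mid\omega). \tag{2}$$

A fixed route has only the first term, which memory discounts by $f$. The covariance carries no such factor. It helps an expert whose gate is large when the routed output is small.

### 2.3 First passage and the effect of noise

The largest residual that a router can deliver, on average over time, turns out to be

$$\Phi=\begin{cases}\dfrac{\sqrt f}{4(1-\sqrt f)},&f<1/4,\\[2mm] f,&f\ge1/4.\end{cases} \tag{3}$$

We have $f\le\Phi\le\sqrt f$, and $\Phi>f$ exactly when $f<1/4$.

**Theorem 1** (Speed limit for every router)**.** *Fix a mode with signal $\sigma$ and a level $\eta>0$. There is a constant $C$, independent of the router and of all sufficiently small $\alpha$, with the following property. Suppose a set $A$ of $N\ge1$ experts has $w_k(t)\ge\eta$ for all $k\in A$.*

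*(i) For every router,*

$$(\Phi\sigma-N\lambda)\,t\ge\Big(N-1+\frac\Phi f\Big)\ell-C. \tag{4}$$

*(ii) For every hard or fixed router,*

$$(f\sigma-N\lambda)\,t\ge N\ell-C. \tag{5}$$

*Inequality (5) also holds, with $C(1+\mathsf V)$ in place of $C$, whenever $\sum_{k\in A}R_k$ is nonrandom on each unit and has total variation at most $\mathsf V$ on $[0,t]$.*

Thus a deterministic router with total variation $o(\ell)$ cannot beat equal splitting at leading order. Neither can a noisy router whose gates on $A$ always sum to one.

The same constant $\Phi$ limits learning without any orthogonality or balance assumption.

**Proposition 2** (Arbitrary data and features)**.** *Replace the factorial task by any finite training set and any finite dictionary common to the experts. Let gates depend on the entire example. Suppose $y=\sum_j\beta_jF_j$ for some dictionary elements $F_j$ and some $\beta_j>0$. If $N$ experts have $u_{kF_j}v_{kF_j}\ge\eta$ for all these $j$ at time $t$, then*

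$$(\Phi\bar\sigma-N\lambda)\,t\ge N\ell-C,\qquad \bar\sigma=\frac{\mathbb Ey^2}{\sum_j\beta_j}.$$

We return to the factorial model to show that (3) is sharp.

**Definition 4** (Copy time)**.** Fix a rule and $\delta\in(0,1)$. Its *copy time* $T_N$ is the first time that $(1-w_k)^2\le\delta$ for $k=1,\dots,N$ in every mode of the rule. Let $T_N^*$ be the infimum of $T_N$ over all routers.

Let $\sigma$ now be the smallest signal among the rule's modes, and put $\varepsilon=\Delta/\sigma$. Equal splitting leaves an equilibrium error $(N\varepsilon)^2$ in that mode. We require this floor to lie below the threshold.

**Theorem 3** (Optimal copy time)**.** *Let $2\le N\le K$ and $N\varepsilon<\min\{\sqrt\delta,1/4\}$.*

*(i) The infimum of $T_N$ over hard routers is $(1+o(1))N\ell/(f\sigma-N\lambda)$. If $f\ge1/4$, the same formula gives $T_N^*$.*

*(ii) Suppose $f<1/4$ and $\sqrt\varepsilon<\min\{1/3,\,1-2\sqrt f\}$. Then*

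$$\tau_*\le\liminf_{\alpha\downarrow0}\frac{T_N^*}{\ell}\le\limsup_{\alpha\downarrow0}\frac{T_N^*}{\ell}\le\frac{\tau_*}{1-3\sqrt\varepsilon},\qquad \tau_*=\frac1{f\sigma}+\frac{N-1}{\Phi\sigma-(N-1)\lambda}.$$

*A top-2 router achieves the upper bound.*

As $\varepsilon\to0$ with $N$ and $f<1/4$ fixed, both bounds give

$$\frac{\sigma T_N^*}{\ell}\;\longrightarrow\;\frac1f+4(N-1)\Big(\frac1{\sqrt f}-1\Big). \tag{6}$$

This is smaller than $N/f$ by $(N-1)(f^{-1/2}-2)^2$. The threshold $f=1/4$, or $\kappa=3\lambda$, is therefore sharp already for two copies.

**The teaching router.** The router first sends the whole rule to one expert, the *teacher*. It then gives the teacher a small gate. With probability $1/(2-2\sqrt f)$, it lowers that gate by the fraction $2\sqrt f$ and also activates a random *student*. The residual is then close to $+\sqrt f/2$ when a student is active and close to $-\sqrt f/2$ otherwise. A short final phase of equal splitting calibrates the copies. The same gate law serves every mode of the rule.

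### 2.4 Balanced routing versus aligned routing

Call a top-$s$ router *balanced* if, at all times, each expert has a nonzero gate with probability at most $2s/K$, on both training and held-out examples.

**Assumption 2** (Equal signals)**.** *We have $d\ge2$ and $|\mathcal H|\ge n^d/2$. Every rule has training mass $1/n$ and the same positive number of modes. All nonzero coefficients have magnitude $\beta$, so $\sigma=\beta/n$.*

**Theorem 4** (The price of load balancing)**.** *Under Assumptions 1 and 2, let $1\le s\le d$, $0<\delta\le1/(8d)$ and*

$$P=K^{1-1/\lceil d/s\rceil}.$$

*There are constants $c_d,C_d>0$, depending only on $d$, such that the following hold for all sufficiently small $\alpha$.*

*(i) Every balanced top-$s$ router satisfies*

$$T(\delta)\ge c_d\,\frac\ell\sigma\Big(\frac1f+\frac P{\sqrt f}\Big).$$

*If it is also fixed or hard, then $T(\delta)\ge c_d\,\ell P/(\sigma f)$.*

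*(ii) On the regular designs of Appendix G.2, suppose $2dP\varepsilon\le\sqrt\delta$. Then some balanced top-$s$ router satisfies*

$$T(\delta)\le C_d\,\frac\ell\sigma\Big(\frac1f+\frac P{\sqrt f}\Big),$$

*and some fixed balanced top-$s$ router satisfies $T(\delta)\le C_d\,\ell P/(\sigma f)$.*

A single aligned copy takes time of order $\ell/(\sigma f)$. For fixed routes, balance multiplies this by order $P$, which equals $1$ when $s=d$ and is at least $\sqrt K$ whenever $s<d$. Noise reduces the multiplier to order $1+P\sqrt f$. On a row–column task with one active expert, for example, the best fixed route loses a factor of order $\sqrt K$. The best router loses only a constant factor while $K\le1/f$.

## 3 RELATED WORK

**Grokking and routing.** The model, the residual fraction $f$ and the logarithmic clock for fixed routes are due to Anonymous (2026). The coefficient in Theorem 3(i) is that of their fragmented route. Their theory compares given fixed routes with orthogonal sectors. Ours optimizes over routers, including overlapping, noisy and adaptive ones. Saxe et al. (2022) connect pathway sharing to learning speed in gated linear networks. Smithline & Mascioli (2026) find experimentally that routing affects when small Transformers grok. Their ordinary top-2 control loses the speed advantage of top-1, so a second active expert need not help by itself.

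**Small initialization and noise.** Berthier (2023) and Pesme & Flammarion (2023) describe how diagonal linear networks move between saddles. Lemma 8 is a version of that picture with memory and decay. It uses the classical Lotka–Volterra Lyapunov function, as Berthier does. Averaging multiplicative noise to obtain a quadratic penalty is familiar from dropout (Wager et al., 2013), and noisy gates appear in Shazeer et al. (2017). Our lower bound is a storage-function argument in the sense of Willems (1972). We know of no earlier form of the constant (3) or of its threshold.

**Sparsity and replication.** The fixed route in Theorem 4 adapts the HyperCube partition of Afrati & Ullman (2010). For $s=1$, the exponent $1-1/d$ and the counting argument behind it are standard in parallel query processing (Afrati et al., 2013; Beame et al., 2013). We extend the count to $s$ active experts and convert it into training time. Zhao et al. (2024) and Boix-Adserà & Rigollet (2025) study how the number of active experts affects statistical error and expressivity.

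## 4 CONCLUSION

In the route-circuit model, the first copy of a rule must be learned from the residual that memory leaves behind. Later copies can be learned faster, through fluctuations of a trained expert's gate, and the threshold for this effect is $f=1/4$. Stronger memorization makes the possible gain larger. Since load balancing forces many copies, fixed routes can be slower than the best router by an unbounded factor.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked, and no experiments were run.

## A PROOF CONVENTIONS

Write $\rho=\sqrt f$ and $\nu=\lambda/\kappa=f/(1-f)$, and note that $\lambda=f\sigma\varepsilon$. Constants $C$ may depend on the fixed model and on $\eta$. They never depend on time, on the router, or on small $\alpha$. Differential identities hold almost everywhere.

**Guide to the proofs.** Appendix B reduces the flow to one scalar-output system per mode. The lower bounds use the energy estimates of Appendix C. The constructions use the exit and settling lemma of Appendix D. Appendices E–G prove the main results.

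## B EXACT REDUCTION

We use the following system, with finitely many equally likely units, finitely many paths $a$, and bounded random gains $G_a$:

$$e=y_\omega-\sum_aG_az_a-m_\omega,\qquad \dot z_a=2z_a\big(\sigma\,\mathbb E[G_ae]-\lambda\big),\qquad \dot m_\omega=\kappa\,\mathbb E[e\mid\omega]-\lambda m_\omega. \tag{7}$$

**Lemma 5** (Mode decoupling)**.** *For any data and dictionary, the full flow has the form (7) with $\sigma=1$, examples as units, and $G_{kF}=R_kF$. In the factorial model, each mode obeys (1), which is (7) with $y=1$ and $G_{k\pm}=\pm R_k$. Its initial values are $z_k^\pm=\alpha^2/|\beta_{irj}|$ and $m=0$. Moreover,*

$$\mathcal E=\frac{1}{\mathbb E_*y^2}\,\mathbb E_*\sum_{i,j}\beta_{ic_ij}^2\,(1-U_{ic_ij})^2. \tag{8}$$

*Proof.* By symmetry and uniqueness, $u=v$ at all times. Differentiating the objective, with $z=u^2$ and $m=\sqrt{\kappa N_{\rm tr}}\,h$, gives the first claim.

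On each unit, the functions $\phi_j(x_i)$ are orthonormal over all pairs $(i,j)$. The target and the circuit output lie in their span, and so does the memory, which starts at zero. Since gates are independent of $x$, we can project the equations onto each function separately. The gradient of a feature of rule $(i,r)$ involves only units with $c_i=r$, which contributes their training mass as a factor.

Divide by $\beta_{irj}$, exchanging the two signed paths if it is negative. This gives (1). If $\beta_{irj}=0$, the signed paths stay equal and the projected memory stays zero. Orthonormality on held-out cells gives (8). □

## C ENERGY BOUNDS

**Lemma 6** (Storage inequality)**.** *Solutions of (7) are bounded uniformly in time, in $\alpha\le1$ and in the router. Let $b_\omega(\cdot)\in[0,2]$ be nonrandom, with total variation at most $\mathsf V$ on $[t_0,t]$ for each $\omega$. Then*

$$\int_{t_0}^t\mathbb E\big[e^2+(b-1)ye\big]\le\frac\nu4\int_{t_0}^t\mathbb E[b^2y^2]+C(1+\mathsf V). \tag{9}$$

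*Proof.* Put $\Psi=\sum_az_a/(2\sigma)+\mathbb Em^2/(2\kappa)$. Since $\sum_aG_az_a+m=y-e$,

$$\dot\Psi=\mathbb E[ye-e^2]-2\lambda\Psi\le\tfrac14\mathbb Ey^2-2\lambda\Psi.$$

The $z_a$ are positive, so this proves boundedness and global existence. Since $2\lambda\Psi\ge\nu\mathbb Em^2$, it also gives

$$\int_{t_0}^t\mathbb E[e^2-ye+\nu m^2]\le C.$$

The memory equation and integration by parts give

$$\int_{t_0}^t\mathbb E[by(e-\nu m)]=\frac1\kappa\int_{t_0}^t\mathbb E[by\dot m]\le C(1+\mathsf V).$$

Add the two inequalities and use $bym-m^2\le b^2y^2/4$. □

**Lemma 7** (Deliverable residual)**.** *For every router,*

$$\int_{t_0}^t\mathbb E(ye)_+\le\Phi\,(t-t_0)\,\mathbb Ey^2+C. \tag{10}$$

*If $\chi_\omega(\cdot)\in[0,1]$ is nonrandom with total variation at most $\mathsf V$, then*

$$\int_0^t\mathbb E[\chi ye]\le f\,t\,\mathbb Ey^2+C(1+\mathsf V). \tag{11}$$

*Proof.* Suppose $f<1/4$. Pointwise,

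$$2\rho(ye)_+=\rho ye+\rho|ye|\le e^2+\rho ye+\rho^2y^2/4.$$

Apply (9) with $b=1+\rho$. The resulting coefficient of $(t-t_0)\mathbb Ey^2$ in (10) is

$$\frac1{2\rho}\Big(\frac{\rho^2}4+\frac{\nu(1+\rho)^2}4\Big)=\frac\rho8\Big(1+\frac{1+\rho}{1-\rho}\Big)=\Phi.$$

Suppose $f\ge1/4$. When $ye<0$, we have $(e-fy)^2\ge4f|ye|\ge|ye|$. Hence, in all cases,

$$(ye)_+\le ye+(e-fy)^2=e^2+(1-2f)ye+f^2y^2.$$

Apply (9) with $b=2(1-f)$. The coefficient is $f^2+\nu(1-f)^2=f$.

For (11), put $\psi=(1+\chi)/2\le1$ and $b=2(1-f)\psi$. Then

$$\chi ye\le\chi ye+(e-f\psi y)^2=e^2+(b-1)ye+f^2\psi^2y^2.$$

Apply (9) and use $f^2\psi^2+\nu b^2/4=f\psi^2\le f$. □

## D EXIT AND SETTLING

Consider one mode during a phase with constant gate laws. A *rest point* is an equilibrium $(z^*,m^*)$ of (1) with $z^*\ge0$. Its residual $e^*$ is given by (2), and its *rates* are

$$\mu_{k\pm}=\pm\sigma\,\mathbb E[R_ke^*]-\lambda.$$

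They vanish on the support of $z^*$. All rest points used below have $z_k^{-}=0$, so we specify them by $w$. The point $w=0$ is always a rest point, with $e^*=f$.

A family of states indexed by $\alpha$ has *profile* $\xi$ if $\log z_a=2\ell\xi_a+o(\ell)$ for every path $a$. The initial profile is $-1$ on every path.

**Lemma 8** (Motion of the profile)**.** *Suppose a phase starts with profile $\xi\le0$, and $\xi_a=0$ on the support of a rest point. Let $\tau>0$ satisfy $\xi+\tau\mu\le0$. After time $\tau\ell$, the profile is $\xi+\tau\mu$. If all rates are nonpositive, then also*

$$\int_0^{\tau\ell}\mathbb E(U-U^*)^2=o(\ell). \tag{12}$$

*Proof.* Define

$$W=\frac1{2\sigma}\sum_a\Big(z_a-z_a^*-z_a^*\log\frac{z_a}{z_a^*}\Big)+\frac{\mathbb E(m-m^*)^2}{2\kappa}\ge0,$$

where the summand is $z_a$ if $z_a^*=0$. Boundedness and the hypothesis on the support give $W(0)=o(\ell)$. Using $(U-U^*)+(m-m^*)=-(e-e^*)$, we obtain

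$$\dot W=\frac1\sigma\sum_a\mu_az_a-\mathbb E(e-e^*)^2-\nu\,\mathbb E(m-m^*)^2. \tag{13}$$

Fix $\tau'<\tau$. Stop at time $\tau'\ell$, or earlier if a path with $\mu_a>0$ reaches $1/\ell$. Such paths have $\xi_a<0$, so they start below that level. Up to the stopping time, (13) gives $\int\mathbb E(e-e^*)^2\le W(0)+O(1)=o(\ell)$. By (1) and Cauchy–Schwarz, uniformly up to that time,

$$\log z_a(t)=\log z_a(0)+2\mu_at+o(\ell).$$

If $\mu_a>0$, then $\xi_a+\tau'\mu_a<0$. Early stopping is therefore impossible for small $\alpha$, and the claim holds at $\tau'$. By Lemma 6, each $\log z_a$ is uniformly Lipschitz in time, so we may let $\tau'\uparrow\tau$.

If all rates are nonpositive, integrate (13) over the whole phase. The bound $(U-U^*)^2\le2(e-e^*)^2+2(m-m^*)^2$ gives (12). □

We will sum (12) over the finitely many modes. For every fixed $\tau>0$, this gives a common time in the phase at which $\mathbb E(U-U^*)^2=o(1)$ in all of them.

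## E PROOFS OF THEOREM 1 AND PROPOSITION 2

*Proof of Theorem 1.* Put $S_k(t)=\sigma\int_0^t\mathbb E[R_ke]$ and $\chi=\sum_{k\in A}R_k\in[0,1]$. Then $z_k^\pm(t)=z_k^\pm(0)\exp(\pm2S_k-2\lambda t)$. Since $z_k^+(t)\ge\eta$ on $A$,

$$N(\ell+\lambda t)-C\le\sum_{k\in A}S_k(t)=\sigma\int_0^t\mathbb E[\chi e]. \tag{14}$$

(i). Let $t_0=\ell/(f\sigma)$ and $Z=\sum_k(z_k^++z_k^-)$. Solving the memory equation and using $|U|\le Z$ gives

$$|e(t')|\le f+\exp(-\Delta t')+2\max_{[0,t']}Z. \tag{15}$$

Until $Z$ first reaches $\lambda/(4\sigma)$, it follows that

$$\frac{d}{dt'}\log Z\le2f\sigma-\lambda+2\sigma\exp(-\Delta t').$$

For $t'\le t_0$ this yields $Z\le C\max\{\alpha^2,\alpha^{\lambda/(f\sigma)}\}$. For small $\alpha$, the level $\lambda/(4\sigma)$ is therefore not reached, and the bound holds throughout $[0,t_0]$.

In particular $t>t_0$. Also, (15) gives $\sigma\int_0^{t_0}\mathbb E|e|\le\ell+C$. On $[t_0,t]$, use $\chi e\le e_+$ and (10). Then (14) becomes

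$$N(\ell+\lambda t)\le\ell+\Phi\sigma(t-t_0)+C,$$

which is (4).

(ii). If $\chi$ is nonrandom on each unit, combine (14) with (11). This covers fixed routers, with $\mathsf V=0$.

Now let the router be hard. The coefficient $w_k$ has the sign of $S_k$. As long as all $m_\omega\le1$,

$$\dot S_k=\sigma\,\mathbb E[R_k(1-w_k-m)]\ge0\quad\text{whenever }S_k\le0.$$

Hence every $S_k$ and $w_k$ stays nonnegative during this interval. This implies $\dot m_\omega\le\kappa-\Delta m_\omega$, so $m_\omega\le1-f<1$. The interval therefore never ends. Finally, $\sum_kR_k=1$ gives

$$\sum_{k\in A}S_k\le\sigma\int_0^t\mathbb Ee=\sigma\Big(\nu\int_0^t\mathbb Em+\frac{\mathbb Em(t)}\kappa\Big)\le f\sigma t+C.$$

Together with (14), this proves (5). □

*Proof of Proposition 2.* Use the unreduced system of Lemma 5. Let $A$ be the $N$ experts and $\chi=\sum_{k\in A}R_k$. Then

$$\frac12\frac d{dt}\sum_{k\in A}\sum_j\beta_j\log z_{kF_j}=\mathbb E[\chi ye]-N\lambda\sum_j\beta_j.$$

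The integral of the left side is at least $N(\ell+\frac12\log\eta)\sum_j\beta_j$. Bound $\chi ye$ by $(ye)_+$ and apply (10). □

## F PROOF OF THE COPY-TIME THEOREM

*Proof of Theorem 3.* Apply Theorem 1 to the weakest mode, with $\eta=1-\sqrt\delta$. This gives the lower bounds in (i). It also gives the lower bound in (ii), because

$$\frac{N-1+\Phi/f}{\Phi\sigma-N\lambda}\ge\tau_*.$$

For the upper bounds, all units of the rule receive the same gate law. Consider any of its modes, with signal $\sigma'\ge\sigma$, and put $\varepsilon'=\Delta/\sigma'\le\varepsilon$.

**Equal splitting.** Give gate one to a uniformly random expert in $\{1,\dots,N\}$. At $w=0$, their positive paths have rate $f\sigma'/N-\lambda>0$, and all other rates are negative. By Lemma 8, these paths reach profile zero after time $N\ell/(f\sigma'-N\lambda)$.

The point $w_1=\dots=w_N=1-N\varepsilon'$, with other coefficients zero, has residual $fN\varepsilon'$. It is a rest point with nonpositive rates, so the $N$ profiles remain zero while slower modes catch up. Here $\mathbb E(U-U^*)^2=N^{-1}\sum_{k\le N}(w_k-w_k^*)^2$. Since $N\varepsilon'<\sqrt\delta$, (12) gives a crossing within a further time $\tau\ell$, for every $\tau>0$. This proves (i).

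For (ii), it remains to bring those $N$ paths to profile zero sooner. We then finish by equal splitting.

**Training the teacher.** Use $R_1=1$ for time $\tau_1\ell$, where

$$\tau_1=\frac1{f\sigma-\lambda}=\frac1{(1-\varepsilon)f\sigma}.$$

In each mode, the teacher's positive path reaches profile zero by this time. It stays there by Lemma 8 at the rest point $w_1=1-\varepsilon'$. The students $2,\dots,N$ only decay, and they end with profile $-1-\lambda\tau_1=-1/(1-\varepsilon)$.

**Teaching.** Put

$$\gamma=\sqrt\varepsilon,\qquad q=1-2\rho,\qquad p=\frac1{2(1-\rho)}.$$

Then $1-p=pq$ and $p\rho/2=\Phi$. Use two gate states:

- State L has probability $p$. The teacher has gate $q\gamma$, and one uniformly random student has gate $1-\gamma$.
- State H has probability $pq$. The teacher has gate $\gamma$, and all other gates vanish.

Suppose $\gamma w_1=X$ and $(1-\gamma)w_k=Y$ for every student. The outputs in the two states are $qX+Y$ and $X$. By (2), the residuals at memory equilibrium are

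$$e_L=f+\rho qX-\frac{1-\rho}2Y,\qquad e_H=f-\rho(1+2\rho)X+\frac{1+\rho}2Y. \tag{16}$$

The teacher's rate is $\sigma'\gamma pq(e_L+e_H)-\lambda$. It vanishes exactly when

$$X=X_0+\frac Y{4\rho},\qquad X_0=\frac12\Big(1-\frac{(1-\rho)\varepsilon'}{\gamma q}\Big). \tag{17}$$

We have $X_0>0$, because $\varepsilon'/\gamma\le\gamma<q$. Thus $(X,Y)=(X_0,0)$ is a rest point. There,

$$e_L=\frac\rho2\Big(1-\frac{(1-\rho)\varepsilon'}\gamma\Big)\ge\frac\rho2(1-\gamma).$$

The students' positive paths have the common rate

$$\frac{\sigma'(1-\gamma)p\,e_L}{N-1}-\lambda\;\ge\;\mu_0:=\frac{\Phi\sigma(1-\gamma)^2}{N-1}-\lambda. \tag{18}$$

All other rates are nonpositive. Since $(N-1)\lambda\le f\sigma/4\le\Phi\sigma/4$,

$$(N-1)\mu_0\ge\Big(1-\frac{8\gamma}3\Big)\big(\Phi\sigma-(N-1)\lambda\big)>0. \tag{19}$$

Run this phase for time $\tau_2\ell$, where $\tau_2=1/((1-\varepsilon)\mu_0)$. By Lemma 8, the students reach profile zero in every mode by its end.

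A mode that arrives early keeps these profiles. Along the line (17), $e_L$ has slope $q/4-(1-\rho)/2=-1/4$ in $Y$. Some $Y>0$ therefore makes the students' rate vanish, with $X>0$. This is a rest point supported on the $N$ positive paths, and all its other rates are negative. Lemma 8 applies to it for the remainder of the phase.

Finally, (19) and $\gamma<1/3$ give

$$\tau_1+\tau_2\le\frac{\tau_*}{(1-\gamma^2)(1-8\gamma/3)}\le\frac{\tau_*}{1-3\gamma}.\qquad\square$$

*Remark 1* (Normalized gates). If all modes have the same signal and $K\ge2N-1$, the gates can be made to sum to one. In state L, give the student gate $1-q\gamma$. In state H, give gate $1-\gamma$ to a uniformly random one of $N-1$ spare experts.

The rest point with only the teacher active is unchanged, and the students' rate increases. At that point $e_H\le e_L$ and $e_L+e_H>0$, so $|e_H|\le e_L$. Both paths of each spare thus have smaller rates than the students, and they start from the same profile. End the phase when the students reach profile zero, and finish as before.

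## G PROOF OF THE LOAD-BALANCING THEOREM

Throughout, $D=\lceil d/s\rceil$. Under Assumption 2, all modes of a rule have the same normalized trajectory.

### G.1 Counting copies

*Proof of Theorem 4(i).* Fix a time $t$ with $\mathcal E(t)\le\delta$. Say that expert $k$ *holds* a rule if $w_k\ge1/2$ in its modes, and let $n_k$ be the number of rules it holds.

If no active expert holds a rule required by a held-out cell, then $U\le1/2$ for that rule. By (8), the probability that some required rule is missing is at most $4d\delta\le1/2$. On the remaining event, one of the at most $s$ active experts holds at least $D$ of the cell's $d$ rules.

At most $n_k^Dn^{d-D}$ cells contain $D$ rules held by expert $k$. Their held-out probability is at most $2(n_k/n)^D$. The expert is active with probability at most $2s/K$. Bounding a minimum by a weighted geometric mean gives

$$\frac12\le\sum_k\min\Big\{2\Big(\frac{n_k}n\Big)^D,\frac{2s}K\Big\}\le2\Big(\frac sK\Big)^{1-1/D}\sum_k\frac{n_k}n.$$

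There are $dn$ rules, so one of them is held by

$$N\ge\frac1{4d}\Big(\frac Ks\Big)^{1-1/D}\ge\frac P{4d^2}$$

experts. In particular $N\ge1$. Since $f\le\Phi\le\sqrt f$, inequality (4) yields

$$\sigma t\ge\Big(\frac1f+\frac{N-1}\Phi\Big)\ell-C\ge\max\Big\{\frac1f,\frac N{\sqrt f}\Big\}\ell-C.$$

For fixed or hard routers, (5) yields $\sigma t\ge N\ell/f-C$. Both claims follow. □

### G.2 Regular designs and matching routers

**Regular designs.** Choose a multiple $Q>16d^2$ of $d$ and an integer $B\ge2$. Set

$$M=Q^D,\qquad N=Q^{D-1}\le P,\qquad K=(s+1)M,\qquad n=BM.$$

Divide $[n]$ into $B$ intervals of length $M$. A cell is a training cell if all its labels lie in one interval, and it is held out otherwise. Use the $2d$ tags $(i,0)$ and $(i,1)$, for $i\in[d]$.

This split has the masses required by Assumption 2. Conditional on any one label, the other labels are independent and uniform modulo $M$, on both training and held-out cells.

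*Proof of Theorem 4(ii).* The hypotheses imply

$$sN\varepsilon\le\sqrt\delta/2\le1/8,\qquad 2d\varepsilon\le1/4. \tag{20}$$

**The box route.** Choose sets $I_1,\dots,I_s$ of size $D$ that cover $[d]$. Form $s$ *serving pools* of $M$ experts each. In pool $\pi$, give gate $1/s$ to the expert indexed by $(c_i\bmod Q)_{i\in I_\pi}$. Each serving expert is active with probability $1/M\le2s/K$, so this fixed route is balanced. We always use it on held-out cells.

Fix a rule of factor $i$. In each pool with $i\in I_\pi$, its cells are spread uniformly over $N$ experts, which we call its *home experts*. In any other pool they are spread uniformly over all $M$ experts.

Set $w_k=s(1-sN\varepsilon)$ on the home experts of one pool, and zero elsewhere. Then $U=1-sN\varepsilon$ and $e^*=fsN\varepsilon$. The positive paths of all home experts have rate zero, and all other rates are negative. So this is a rest point.

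Given the rule, the box route has the same gate distribution in training and evaluation. Equations (8), (12) and (20) therefore imply:

> (∗) If the positive paths of all home experts have profile zero in every mode, then training with the box route reaches $\mathcal E\le\delta$ within time $\tau\ell$, for every fixed $\tau>0$ and small $\alpha$.

Now train with the box route from initialization. At $w=0$, the home paths have the largest rate, $f\sigma/(sN)-\lambda\ge f\sigma/(2sN)$. Lemma 8 and (∗) give

$$T(\delta)\le(2sN+o(1))\frac{\ell}{f\sigma}.$$

This proves the fixed-route bound. It also proves the other bound when $D=1$, so assume $D\ge2$ from now on.

**The teaching route.** Divide the remaining $M$ experts into $d$ *teacher pools* of size $M/d$. The teacher of rule $(i,c_i)$ is expert $c_i\bmod(M/d)$ in teacher pool $i$. Route training examples as follows.

- On tag $(i,0)$, give that teacher gate one.
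- On tag $(i,1)$, with probability $1/2$, give that teacher gate $\rho$. Otherwise, give gate one to the cell's expert in a uniformly random serving pool.

This route is top-1. A teacher is active with probability $3/(4M)$ and a serving expert with probability $1/(4sM)$, so it is balanced.

Condition on a rule of factor $i$. Each home expert is active with probability $1/(4sN)$, divided equally among the $d$ tags $(i',1)$. Apart from the home experts and the rule's own teacher, every expert is active with probability at most $1/M<1/(16dsN)$.

At $w=0$, the quantity $\mathbb E[R_ke^*]$ is at least $f/(2d)$ for the teacher. It equals $f/(4sN)$ for home experts and is at most $f/M$ for the others. These three values are strictly decreasing. By Lemma 8 and (20), the teacher reaches profile zero first, within time $3d\ell/(f\sigma)$. The home rate is positive by (20). The home paths therefore then have a common profile in $[-1,0)$, and no path other than the teacher's has a larger one.

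Next, give the teacher coefficient $w$ and all other experts coefficient zero. By (2), the teacher has

$$\mathbb E[R_ke]=\frac1{2d}\Big[f(1-w)+\frac\rho2\Big(f\big(1-\tfrac{\rho w}2\big)-\tfrac{\rho w}2\Big)\Big]=\frac f{2d}\Big[1+\frac\rho2-\frac{5+f}4w\Big].$$

Its rate vanishes at

$$w=\frac{4+2\rho-8d\varepsilon}{5+f}\in[1/2,1].$$

At this rest point, any other active expert sees residual $f$ on the tags of other factors. On tag $(i,1)$ it sees

$$e_1=f+(1-f)\rho w/2,\qquad\max\{f,\rho/4\}\le e_1\le\rho.$$

Thus each home expert has

$$\mathbb E[R_ke^*]=\frac{e_1+(d-1)f}{4dsN}\ge\max\Big\{\frac\rho{16dsN},\frac f{4sN}\Big\}.$$

Every remaining expert has $0\le\mathbb E[R_ke^*]\le\rho/M$, which is smaller. By (20), $\lambda\le f\sigma/(8sN)$, so the home rate is at least $\rho\sigma/(32dsN)$.

By Lemma 8, the home paths are the next to reach profile zero, and they do so within a further time $32dsN\ell/(\rho\sigma)$. Both durations are the same for every rule. Switch to the box route at this point and apply (∗):

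$$T(\delta)\le\frac\ell\sigma\Big(\frac{3d}f+\frac{32dsN}{\sqrt f}+o(1)\Big).\qquad\square$$

## H LIMITATIONS

The results concern two-factor circuits with private memory, trained by gradient flow in the small-initialization limit. Gate noise is averaged in the objective. We make no claim about finite-batch training or Transformers.

The lower bounds cover learned routers within Definition 2. The matching routers are designed with knowledge of the labels, $f$, $\sigma$ and $\alpha$, and we do not show that a standard routing loss finds them. Only the gates are controlled, so direct copying of weights lies outside the comparison.

For $f<1/4$ and a fixed positive error floor, Theorem 3 leaves a factor $1/(1-3\sqrt\varepsilon)$ between its bounds. Theorem 4 is matched on the regular designs, up to constants depending on $d$.
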